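\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hv}{\mathrm{hv}}
\newcommand{\lt}{\mathrm{lt}}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\trunc}{trunc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}

\title{Optimal Welfare Maximization in Clustering\\ with Arbitrary Utilities and Exact Fairness Constraints}
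\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dickerson et al.\ proposed choosing a clustering to maximize the welfare of individuals who care both about their center and about who shares their cluster. The algorithms developed for this proposal so far minimize one particular group-level cost, with an additive error. We determine the approximability of the maximization problem. Every individual may have a different, arbitrary, nonnegative utility function of the center and of the cluster's group counts, and every center may restrict its group counts arbitrarily. For any fixed number of groups, we give a randomized polynomial-time algorithm that violates no constraint and approximates the entire Pareto frontier of group welfare within a factor of $1-1/e-\eps$. This gives the same ratio for the Rawlsian, Utilitarian and Nash objectives, and beating $1-1/e$ is NP-hard. The theorem also yields a polynomial-time $(1-1/e-\eps)$-approximation for maximum coverage under any constant number of equality constraints with polynomially bounded coefficients.
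\end{abstract}

\section{Introduction}
When a clustering assigns children to schools or patients to clinics, each person is affected by the center they receive and by the other people assigned to it. Fair clustering has mostly handled the second effect through proportion constraints \cite{CKLV,Bera,Bercea}. Dickerson, Esmaeili, Morgenstern and Zhang \cite{DEMZ} showed that such constraints can leave every group worse off. They proposed giving each individual $j$ a personal utility function $f_j$ of distance and of the cluster's outcome, and maximizing the average utility of the worst-off group.

Zhang, Esmaeili and Morgenstern \cite{ZEM} gave the first algorithms in this direction. They replace the personal utilities by one group-level disutility, a weighted sum of distance and deviation from proportionality. Their algorithms select centers using distances alone and then round an assignment LP, at an additive cost of $O(k/n)$ for $k$ clusters and $n$ points. The analysis relies on the triangle inequality and on the fact that merging clusters never increases their penalty.

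Neither property is available for personal utilities. Consider a school district. One family wants at least five other children from its own group at the school, another wants an even mix, and a third cares only that the trip takes under half an hour. The schools have capacities, some enroll only whole classes, and the district may impose proportion bounds that must hold exactly. Here merging two clusters can hurt everyone in them, and moving one child can make a solution infeasible.

We show that for a fixed number of groups, none of this changes the approximation threshold. It remains $1-1/e$, as it is when people care only about distance and there are no fairness constraints.

\paragraph{Our Contributions and Outline.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} defines the model. Section~\ref{sec:alg} presents the algorithm and our main result, Theorem~\ref{thm:main}. In polynomial time we compute a list of feasible clusterings with the following property: for \emph{every} feasible clustering, some clustering on the list gives \emph{every} group at least a $1-1/e-\eps$ fraction of its welfare. A planner can therefore choose between the Rawlsian and Utilitarian objectives after seeing the list. The theorem assumes no metric, no convexity or continuity of preferences, and no lower bound on group sizes.

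The main difficulty is exactness. The natural relaxation has an unbounded gap (Appendix~\ref{app:gap}), so we do not round one. We split the candidate centers at random into a constant number of blocks and guess how many people of each group each block serves. Any solutions of the blocks then fit together exactly. A greedy dynamic program solves a small random block with almost no loss. To keep different blocks from pursuing the same people, we learn prices on independent trial blocks. Finally, an entropy inequality shows that, for coverage, the blocks of a random partition do almost as well as independent blocks. All proofs are in the appendices.

\section{Related Work}\label{sec:related}
Proportional mixing was introduced in \cite{CKLV}. For general proportion bounds, the constant-factor algorithms of \cite{Bera,Bercea,CMSD} allow an additive violation, while \cite{DMV,Vak} satisfy their constraints exactly at ratio $O(\log k)$. These papers and \cite{ZEM} minimize cost. We study the maximization objective of \cite{DEMZ}, for which we know of no earlier approximation guarantee. Preferences over the size or composition of one's coalition also appear in group activity selection \cite{GASP} and hedonic diversity games \cite{HDG}, where the focus is on stability and exact computation.

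The closest algorithmic work is on monotone submodular maximization. Continuous greedy achieves $1-1/e$ under a matroid constraint \cite{CCPV}. Up to $\eps$, the same ratio holds with constantly many packing constraints \cite{KST,CVZ} and constantly many objectives \cite{CVZ}. These tools suit the special case of our model in which leftover individuals can always be placed in one unrestricted cluster. Fairness constraints rule this out. Mizrachi, Schwartz, Spoerhase and Uniyal \cite{MSSU} handle packing and covering constraints together at ratio $1-1/e-\eps$, but meet the covering constraints only up to a factor of $1-\eps$; see also \cite{AAMPZ}. They also introduce greedy dynamic programming. Its general version runs in pseudo-polynomial time and obtains a constant ratio while violating the covering constraints by a factor of $2$. For coverage objectives, we obtain the optimal ratio in pseudo-polynomial time with no violation.

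We borrow several ideas. Our block routine is a random-order version of the dynamic program of \cite{MSSU}. Enumerating heavy elements is standard \cite{KST,CVZ}. Our prices follow continuous greedy \cite{CCPV}, with the groups balanced by Blackwell's approachability rule \cite{Bla}. Lemma~\ref{lem:partition} is a Brascamp--Lieb type inequality, related to those of \cite{CLL,BCLM} and proved by the entropy method of \cite{CC}. We claim no novelty for that inequality. What is new is the use of random blocks and trial blocks to enforce exact constraints.

\section{Problem Statement}\label{sec:problem}
There is a set $\C$ of $n$ individuals and a set $\cH$ of $\ell$ colors. The individuals of color $h$ form the group $\C^h$, of size $n_h\ge1$, and the groups partition $\C$. There is a finite set $F$ of candidate centers. Each center $i$ has its own nonempty \emph{menu} $\cM_i$ of \emph{options}, which are the permitted ways to operate it. An option $o$ specifies:
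\begin{itemize}
\item a \emph{count vector} $z(o)\in\{0,\dots,n\}^{\cH}$, giving the number of members of each color;
\item a rational \emph{utility} $u_j(o)\ge0$ for each individual $j$, received if $j$ joins this cluster;
\item a \emph{side vector} $\sigma(o)\in\{0,\dots,Q\}^q$, used for constraints across clusters.
\end{itemize}
A \emph{plan} $\pi=(o_i)_{i\in F}$ picks one option from each menu. We write $z(\pi)=\sum_i z(o_i)$ and $\sigma(\pi)=\sum_i\sigma(o_i)$. The plan is \emph{feasible} if
\[
z(\pi)=(n_h)_{h\in\cH}\qquad\text{and}\qquad\sigma(\pi)\in\Gamma,
\]
where $\Gamma$ is an arbitrary given set. A \emph{feasible solution} $(\pi,\phi)$ is a feasible plan together with an assignment $\phi:\C\to F$ that sends exactly $z_h(o_i)$ members of $\C^h$ to each center $i$. The welfare of group $h$ is
\[
U_h(\pi,\phi)=\frac1{n_h}\sum_{j\in\C^h}u_j(o_{\phi(j)}),
\]
and the two main objectives are
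\[
\textbf{Rawlsian:}\quad\max_{\pi,\phi}\ \min_{h\in\cH}U_h(\pi,\phi),
\qquad\qquad
\textbf{Utilitarian:}\quad\max_{\pi,\phi}\ \sum_{h\in\cH}U_h(\pi,\phi).
\]

To express $k$-clustering, give every center a ``closed'' option with $z=0$, let one side coordinate indicate that the center is open, and let $\Gamma$ bound its total by $k$. Proportion bounds, capacities and minimum sizes are imposed by deleting options. A center that can offer several outcomes, such as service levels, gets an option for each outcome and count vector. Setting $u_j(o)=f_j(d(j,i),\text{outcome of }o)$ for $o\in\cM_i$ gives the model of \cite{DEMZ} whenever utilities are nonnegative and outcomes depend on a cluster's members only through their colors.

We treat $\ell$ and $q$ as constants, so all $(n+1)^\ell$ count vectors can be listed. Let $N$ be the input size, with the menus listed and $Q$ written in unary. The \emph{label} of an option is $\lab(o)=(z(o),\sigma(o))$, and the label of a partial plan is the sum of the labels of its options. All such labels lie in an integer box $\Lambda$ with $|\Lambda|\le N^{O(\ell+q)}$.

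\section{Algorithms and Theoretical Guarantees}\label{sec:alg}
Fix $\eps\in(0,1/2]$. We use the following constants, which depend only on $\ell$ and $\eps$:
\[
\eps_0=\frac1{\lceil5/\eps\rceil},\quad
\gamma=\frac{\eps_0^2}{100\ell^2},\quad
K=\frac1{\gamma^2},\quad
T=\max\Big\{3^{1/\eps_0},\frac{5\ell K^2}{\eps_0^2}\Big\},\quad
L=3\ell T\Big(\frac{60\ell K}{\eps_0}\Big)^2.
\]
There will be $T$ blocks and $L$ rounds of pricing. Let $\delta=1/L$.

\subsection{From Utilities to Coverage}\label{sec:cover}
For each individual $j$, let $v_{j,1}<v_{j,2}<\cdots$ be the distinct positive values among the $u_j(o)$, and let $v_{j,0}=0$. Create an \emph{item} $(j,r)$ of weight $w_{(j,r)}=v_{j,r}-v_{j,r-1}$ for each of these values. Let $\Omega$ be the set of items and $\Omega_h$ the items of group $h$. We identify sets of items with their indicator vectors. For a vector $x$ we write $w(x)=\sum_{\omega\in\Omega} w_\omega x_\omega$ and $w_h(x)=\sum_{\omega\in\Omega_h}w_\omega x_\omega$, and likewise for other weights.

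A \emph{cover} of an option $o$ is any subset of
\[
\{(j,r): j\in A,\ v_{j,r}\le u_j(o)\},
\]
where $A\subseteq\C$ satisfies $|A\cap\C^h|\le z_h(o)$ for all $h$. One can think of $A$ as the people invited to the cluster. Several clusters may invite the same person. A seat that goes unused is given to someone else of the same color, so the composition of the cluster is unaffected.

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(a)] Given an option and nonnegative item weights, a cover of maximum weight can be found in polynomial time.
\item[(b)] Given a feasible plan $\pi=(o_i)$, one can find in polynomial time a feasible solution $(\pi,\phi)$ such that $n_hU_h(\pi,\phi)\ge w_h(\bigcup_iP_i)$ for all $h$ and all choices of covers $P_i$ of $o_i$.
\item[(c)] For every feasible solution $(\pi^*,\phi^*)$, with $\pi^*=(o_i^*)$, there are pairwise disjoint covers $P_i^*$ of $o_i^*$ whose union $O$ satisfies $w_h(O)=n_hU_h(\pi^*,\phi^*)$ for all $h$.
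\end{enumerate}
\end{lemma}

For the analysis, fix a feasible \emph{benchmark} $(\pi^*,\phi^*)$, with $P_i^*$ and $O$ as in (c). The algorithm makes two initial guesses about it by enumeration.

\emph{Scales.} Let $\cH_+$ be the set of colors with $w_h(O)>0$. We delete the items of all other colors. For $h\in\cH_+$, some input utility $v$ satisfies $v\le w_h(O)\le nv$. Hence one of polynomially many numbers $W_h=v(1+\gamma)^r$ satisfies $W_h\le w_h(O)\le(1+\gamma)W_h$. We divide the weights in $\Omega_h$ by $W_h$. From now on $w$ denotes the scaled weights, so that
\begin{equation}\label{eq:scale}
w_h(O)\ge1\quad\forall h\in\cH_+,\qquad w(O)\le2\ell.
\end{equation}

\emph{Heavy centers.} A center $i$ is \emph{heavy} if $w(P_i^*)>1/T$, and \emph{light} otherwise. There are at most $2\ell T$ heavy centers. We guess the set $F_\hv$ of heavy centers and their options $o_i^*$, and let $F_\lt=F\setminus F_\hv$. Let $O_\hv$ and $O_\lt$ be the unions of the $P_i^*$ over these two sets.

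\subsection{Algorithm for a Single Block: \textsc{BlockDP}}
A \emph{random block} $R$ contains each light center independently with probability $1/T$ and lists its members in uniformly random order. A \emph{price vector} is a vector $y$ with $y_\omega\in\{0\}\cup[\gamma w_\omega,w_\omega]$ for every item $\omega$. Algorithm~\ref{alg:dp} scans a block and keeps one partial plan for each attainable label.

\begin{algorithm}[h]
\caption{\textsc{BlockDP}$(R,y)$}\label{alg:dp}
\begin{algorithmic}[1]
\State Start with a table whose only entry, at label $0$, is (empty plan, $\emptyset$).
\For{each center $i\in R$, in order}
\For{each entry $(\pi,B)$, with label $a$, and each option $o\in\cM_i$}
\State Find a cover $P\subseteq\supp(y)$ of $o$ maximizing $y(P\setminus B)$.
\State Propose $(\pi\cup\{o\},\,B\cup P)$ for the label $a+\lab(o)$.
\EndFor
\State Form the new table by keeping, for each label, the proposal whose set has the largest price.
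\EndFor
\State \textbf{Return} the table. Denote its entry at label $a$ by $(\pi(R,y,a),B(R,y,a))$.
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed rule that ignores the centers not yet scanned. The entry that matters is the one at the benchmark's label $a^*(R)=\sum_{i\in R}\lab(o_i^*)$, which is always present. We scale its set up by $T$ and cap its weight, so that rare blocks of very large value cannot dominate an expectation:
\[
\trunc(x)=\frac{K}{\max\{K,w(x)\}}\,x,\qquad
b(R,y)=\trunc\big(T\cdot B(R,y,a^*(R))\big).
\]
Let $\bar b(y)=\E\,b(R,y)$, where $R$ is a random block.

\begin{lemma}\label{lem:block}
Every price vector $y$ satisfies $y(\bar b(y))\ge y(O_\lt)-3\ell^2\gamma$.
\end{lemma}

No constant factor is lost here. At each step, the next center is uniform among the many centers not yet scanned, so its benchmark cover is unlikely to overlap much with the stored set. This argument requires the prices to be independent of the block. We therefore cannot tune the prices on the blocks that will form the final solution.

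\subsection{Algorithm for All Objectives: \textsc{WelfareAlg}}
Algorithm~\ref{alg:main} learns prices on $L$ independent \emph{trial blocks}, whose plans are then discarded. The number $\rho^s_\omega$ records how much of item $\omega$ is uncovered after round $s$. The multiplier $\mu_h^s$ records how far group $h$ lags behind the schedule of continuous greedy. Each block of the final partition is solved with the prices of a random round.

\begin{algorithm}[h]
\caption{\textsc{WelfareAlg}}\label{alg:main}
\begin{algorithmic}[1]
\For{each guess of $\cH_+$, the scales $W_h$, the set $F_\hv$, and the options $(o_i)_{i\in F_\hv}$}
\State Draw independent random blocks $\tilde R_1,\dots,\tilde R_L$.
\State Place each light center independently and uniformly in one of $R_1,\dots,R_T$.
\State For each $t$, independently draw a uniform order of $R_t$ and a uniform index $s_t\in[L]$.
\For{each $(\tilde a_1,\dots,\tilde a_L,a_1,\dots,a_T)\in\Lambda^{L+T}$} \Comment{skip if a table entry is missing}
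\State Set $\rho^0_\omega=1$ for all items and $\mu^0_h=0$ for all $h\in\cH_+$.
\For{$s=1,\dots,L$}
\State For $\omega\in\Omega_h$, set $y^s_\omega=w_\omega\mu_h^{s-1}\rho^{s-1}_\omega$ if $\mu_h^{s-1}\rho^{s-1}_\omega\ge\gamma$, and $y^s_\omega=0$ otherwise.
\State For $i\in F_\hv$, find a cover $P_i^s\subseteq\supp(y^s)$ of $o_i$ maximizing $y^s(P_i^s)$.
\State Set $v^s=\trunc\big(\sum_{i\in F_\hv}P_i^s\big)$ and $b^s=\trunc\big(T\cdot B(\tilde R_s,y^s,\tilde a_s)\big)$.
\State Set $\Delta^s=\delta(v^s+b^s)$ and $\rho^s_\omega=\rho^{s-1}_\omega(1-\Delta^s_\omega)$.
\State Set $\mu_h^s=\max\{0,\ 1-(1-\delta)^s-w_h(\mathbf 1-\rho^s)\}$.
\EndFor
\State Let $\pi$ consist of $(o_i)_{i\in F_\hv}$ and the partial plans $\pi(R_t,y^{s_t},a_t)$ for $t\in[T]$.
\State If $\pi$ is feasible, compute $\phi$ by Lemma~\ref{lem:cover}(b) and add $(\pi,\phi)$ to the list.
\EndFor
\EndFor
\State \textbf{Return} the list.
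\end{algorithmic}
\end{algorithm}

We analyze the \emph{correct branch}, in which the initial guesses are right, $\tilde a_s=a^*(\tilde R_s)$, and $a_t=a^*(R_t)$. Its plan always has the same label as $\pi^*$ and is therefore feasible. Each correct label depends only on its own block. Hence, in this branch, $y^s$ and $v^s$ are determined by $\tilde R_1,\dots,\tilde R_{s-1}$. Define
\[
x^\hv=\delta\sum_{s=1}^Lv^s,\qquad
x^\lt=\delta\sum_{s=1}^L\bar b(y^s),\qquad
\Phi_h(x)=\sum_{\omega\in\Omega_h}w_\omega(1-e^{-x_\omega}).
\]
The vector $x^\lt$ describes how the learned prices perform on fresh blocks. It depends on the benchmark and is used only in the analysis.

\begin{lemma}\label{lem:prices}
With probability at least $3/4$ over the trial blocks, $\Phi_h(x^\hv+x^\lt)\ge1-1/e-2\eps_0$ for all $h\in\cH_+$.
\end{lemma}

If the final blocks were independent, their expected coverage, together with that of the heavy centers, would be at least $\Phi_h(x^\hv+x^\lt)$. But they are disjoint, and the output of \textsc{BlockDP} can change completely when a single center is added to a block. We need a comparison that holds for arbitrary functions of the blocks.

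\begin{lemma}\label{lem:partition}
Let $T\ge3$ and $\theta=1-1/\ln T$. Place each element of a finite set independently and uniformly in one of $R_1,\dots,R_T$. Let $\zeta_1,\dots,\zeta_T$ be random seeds, independent of each other and of the partition. If the event $A_t$ is determined by $(R_t,\zeta_t)$ for each $t$, then
\[
\Pr\Big[\bigcap_{t=1}^TA_t\Big]\le\prod_{t=1}^T\Pr[A_t]^\theta.
\]
\end{lemma}

The exponent tends to $1$ as $T$ grows, whatever the number of centers. Applying the lemma to the events ``block $t$ misses every item of a random test set'' controls the whole lower tail of the coverage. This lets us serve all groups at once.

\begin{lemma}\label{lem:round}
Fix the trial blocks. With probability at least $9/10$, the solution of the correct branch satisfies
\[
\frac{n_hU_h(\pi,\phi)}{W_h}\ge(1-\eps_0)\,\Phi_h(x^\hv+x^\lt)-\eps_0\qquad\forall h\in\cH_+.
\]
\end{lemma}

Lemmas~\ref{lem:prices} and~\ref{lem:round} give the main guarantee.

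\begin{theorem}\label{thm:main}
Fix $\ell$, $q$ and $\eps>0$. Running \textsc{WelfareAlg} $3N^2$ times takes polynomial time and produces a list of feasible solutions. With probability at least $1-2^{-N}$, for every feasible solution $(\pi^*,\phi^*)$ the list contains a solution $(\pi,\phi)$ with $\sigma(\pi)=\sigma(\pi^*)$ and
\[
U_h(\pi,\phi)\ge\Big(1-\frac1e-\eps\Big)U_h(\pi^*,\phi^*)\qquad\forall h\in\cH.
\]
\end{theorem}

\begin{remark}
Constantly many overlapping groups can be handled by using the cells of their Venn diagram as colors. The guarantee for the cells implies the guarantee for every union of cells.
\end{remark}

\subsection{Consequences}
\begin{corollary}\label{cor:welfare}
For fixed $\ell$, $q$ and $\eps$, the Rawlsian objective, the Utilitarian objective and the Nash objective $(\prod_hU_h)^{1/\ell}$ have randomized polynomial-time $(1-1/e-\eps)$-approximations that violate no constraint. Each is NP-hard to approximate within $1-1/e+\eps$.
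\end{corollary}

The side vectors can also preserve the soft penalty of \cite{ZEM}. Let $C_i$ be the cluster of center $i$, let $C_i^h=C_i\cap\C^h$, and let $r_h=n_h/n$. Given tolerances $\alpha_h,\beta_h\ge0$, that penalty is
\[
\mathcal V_h=\sum_i\max\big\{|C_i^h|-(r_h+\alpha_h)|C_i|,\ (r_h-\beta_h)|C_i|-|C_i^h|,\ 0\big\}.
\]

\begin{corollary}\label{cor:violation}
In Theorem~\ref{thm:main}, one may also require $(\pi,\phi)$ to have exactly the same value of $\mathcal V_h$ as $(\pi^*,\phi^*)$ for every $h$.
\end{corollary}

Thus, if group welfare is $\lambda U_h-(1-\lambda)\mathcal V_h/n_h$, one list serves every trade-off $\lambda\in[0,1]$, and only the first term is approximated. Our last consequence concerns the setting of \cite{MSSU}.

\begin{corollary}\label{cor:coverage}
Fix $q$ and $\eps$. Suppose we are given subsets $S_1,\dots,S_m$ of a universe with nonnegative weights, vectors $\sigma_1,\dots,\sigma_m\in\mathbb Z_{\ge0}^q$ in unary, and a set $\Gamma$. Maximizing the weight of $\bigcup_{i\in I}S_i$ subject to $\sum_{i\in I}\sigma_i\in\Gamma$ has a randomized polynomial-time $(1-1/e-\eps)$-approximation. In particular, any $q$ packing, covering, equality or congruence constraints with such coefficients can be met exactly.
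\end{corollary}

\appendix
\section{Useful Facts}
We write $\KL$ for relative entropy in natural logarithms, and $\kl(p\|p')$ for the relative entropy between Bernoulli distributions with means $p$ and $p'$. We use the chain rule, the convexity of $\kl(\cdot\|p')$, and the following standard fact.

\begin{fact}\label{fact:support}
If $\nu$ is supported on an event $A$, then $\KL(\nu\|P)\ge\ln(1/P(A))$, with equality when $\nu=P(\cdot\mid A)$.
\end{fact}

\begin{fact}[Bounded differences \cite{McD}]\label{fact:mcd}
Let $Z$ be a function of $T$ independent random variables that changes by at most $D$ when any one of them is changed. Then $\E\,e^{-\tau(Z-\E Z)}\le e^{\tau^2TD^2/8}$ for all $\tau>0$.
\end{fact}

\begin{fact}\label{fact:trunc}
Let $y$ be a price vector and let $x\ge0$ be supported on $\supp(y)$. Then $\trunc(x)\le x$, $w(\trunc(x))\le K$, and $y(\trunc(x))\ge\min\{y(x),1/\gamma\}$.
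\end{fact}
\begin{proof}
The first two statements are immediate. If $w(x)\le K$, then $\trunc(x)=x$. Otherwise $y(\trunc(x))=Ky(x)/w(x)\ge K\gamma=1/\gamma$.
\end{proof}

\section{Omitted Proofs}
\subsection{Proof of Lemma~\ref{lem:cover}}
(a) Give each individual $j$ a score equal to the total given weight of the items $(j,r)$ with $v_{j,r}\le u_j(o)$. For each color $h$, invite the $z_h(o)$ individuals of highest score, or all of $\C^h$ if $n_h<z_h(o)$.

(b) Create $z_h(o_i)$ seats of color $h$ at each center $i$. By feasibility there are exactly $n_h$ seats of color $h$. For each color, compute a maximum-utility perfect matching between individuals and seats. The plan fixes all utilities, so the resulting $\phi$ maximizes every $U_h(\pi,\cdot)$ simultaneously.

Now take any covers $P_i$, with invited sets $A_i$. Seat each invited individual at their favorite among the centers that invite them. This exceeds no seat count. Put the remaining individuals in the remaining seats of their colors. Each invited $j$ receives $\max_{i:j\in A_i}u_j(o_i)$, which by telescoping is at least the weight of $j$'s items in $\bigcup_iP_i$. Everyone else receives at least $0$. The assignment $\phi$ is at least as good as this one for every group.

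(c) Take $A_i=(\phi^*)^{-1}(i)$ and let $P_i^*$ be the full cover it defines. The sets $A_i$ are disjoint, and the covered items of $j$ have total weight $u_j(o^*_{\phi^*(j)})$. \qed

\subsection{Proof of Lemma~\ref{lem:block}}
Let $m=|F_\lt|$ and $\kappa=1/(\gamma T)$. Generate $R$ by drawing a uniform order $i_1,\dots,i_m$ of $F_\lt$ and an independent $M\sim\mathrm{Bin}(m,1/T)$, and taking the first $M$ centers. For $0\le r\le m$, let $B_r$ be the set stored at label $a^*(\{i_1,\dots,i_r\})$ after scanning $i_1,\dots,i_r$. It is determined by $i_1,\dots,i_r$. By Fact~\ref{fact:trunc},
\begin{equation}\label{eq:cap}
y(b(R,y))\ge T\min\{y(B_M),\kappa\}.
\end{equation}
One of the proposals for the entry holding $B_r$ extends $B_{r-1}$ by the option $o^*_{i_r}$. Hence
\begin{equation}\label{eq:step}
y(B_r)\ge y(B_{r-1})+y(P^*_{i_r}\setminus B_{r-1}).
\end{equation}
In particular $y(B_r)$ is nondecreasing in $r$, although the sets need not be nested. Define
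\[
X=\sum_{r=1}^My(P^*_{i_r}),\qquad
Y=\sum_{r=1}^M\mathbf 1[y(B_{r-1})<\kappa]\cdot y(P^*_{i_r}\cap B_{r-1}).
\]
Then
\begin{equation}\label{eq:XY}
\min\{y(B_M),\kappa\}\ge\min\{X,\kappa\}-Y\ge X-\frac{X^2}{4\kappa}-Y.
\end{equation}
The first inequality is clear if $y(B_M)\ge\kappa$. Otherwise all indicators in $Y$ equal $1$, and summing \eqref{eq:step} gives $y(B_M)\ge X-Y$. The second inequality follows from $(X-2\kappa)^2\ge0$.

We have $\E X=y(O_\lt)/T$. Each light center has $y(P_i^*)\le1/T$, and $y(O_\lt)\le2\ell$ by \eqref{eq:scale}. So
\[
\E X^2\le(\E X)^2+\frac1T\sum_{i\in F_\lt}y(P_i^*)^2\le\frac{4\ell^2+2\ell}{T^2}\le\frac{6\ell^2}{T^2}.
\]

Given $M$ and $i_1,\dots,i_{r-1}$, the center $i_r$ is uniform among $m-r+1$ centers whose benchmark covers are disjoint. The $r$th term of $Y$ therefore has conditional expectation at most $\kappa/(m-r+1)$. With $p=1/T$,
\[
\E Y\le\kappa\,\E\frac{M}{m-M+1}
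=\kappa\sum_{r=1}^m\binom m{r-1}p^r(1-p)^{m-r}
\le\frac{\kappa p}{1-p}=\frac\kappa{T-1}.
\]
Substituting these bounds into \eqref{eq:cap} and \eqref{eq:XY}, and using $T-1\ge\gamma^{-2}$, gives
\[
y(\bar b(y))\ge y(O_\lt)-\frac32\ell^2\gamma-\frac1{\gamma(T-1)}\ge y(O_\lt)-3\ell^2\gamma. \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:prices}}
In this proof $h$ ranges over $\cH_+$, and $\E_s$ denotes expectation given $\tilde R_1,\dots,\tilde R_{s-1}$. Let $\eta=3\ell T\delta=(\eps_0/(60\ell K))^2$. The coordinates of $v^s$ are at most $2\ell T$, and those of $b^s$ are at most $T$. Hence
\begin{equation}\label{eq:small}
0\le\Delta^s_\omega\le\eta<1,\qquad w(\Delta^s)\le2K\delta.
\end{equation}
It follows that $\rho^s_\omega$ and $\mu_h^s$ lie in $[0,1]$, so every $y^s$ is a price vector. Put
\[
G_h^s=w_h(\mathbf 1-\rho^s),\qquad
g_h^s=G_h^s-G_h^{s-1}=\sum_{\omega\in\Omega_h}w_\omega\rho_\omega^{s-1}\Delta_\omega^s.
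\]
By \eqref{eq:small}, $0\le g_h^s\le2K\delta$ and $0\le G_h^s\le2K$. We first show that the trial process serves every group.

\begin{claim}\label{cl:trial}
With probability at least $0.89$, we have $G_h^L\ge1-1/e-\eps_0$ for all $h$.
\end{claim}
\begin{proof}
By the choice of the $P_i^s$ and Fact~\ref{fact:trunc},
\[
y^s(v^s)\ge\min\{y^s(O_\hv),1/\gamma\}=y^s(O_\hv),
\]
since $y^s(O_\hv)\le2\ell\le1/\gamma$. The block $\tilde R_s$ is independent of the earlier blocks, so $\E_sb^s=\bar b(y^s)$. Lemma~\ref{lem:block} now gives
\[
\E_s\sum_h\mu_h^{s-1}g_h^s\ \ge\ \E_s\,y^s(\Delta^s)\ \ge\ \delta\big(y^s(O)-3\ell^2\gamma\big).
\]
Setting small prices to zero lowers the price of $O$ by at most $\gamma w(O)$. By \eqref{eq:scale},
\[
y^s(O)\ge\sum_h\mu_h^{s-1}\sum_{\omega\in O\cap\Omega_h}w_\omega\rho_\omega^{s-1}-2\ell\gamma
\ge\sum_h\mu_h^{s-1}(1-G_h^{s-1})-2\ell\gamma.
\]
Define $\xi_h^s=\delta(1-G_h^{s-1})-g_h^s$. The last two displays show that $\E_s\langle\mu^{s-1},\xi^s\rangle\le5\ell^2\gamma\delta$. Also $|\xi_h^s|\le4K\delta$.

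The lag $J_h^s=1-(1-\delta)^s-G_h^s$ satisfies
\[
J_h^s=(1-\delta)J_h^{s-1}+\xi_h^s\le\mu_h^{s-1}+\xi_h^s.
\]
Since $\mu_h^s=\max\{0,J_h^s\}$, we obtain $\|\mu^s\|_2^2\le\|\mu^{s-1}\|_2^2+2\langle\mu^{s-1},\xi^s\rangle+\|\xi^s\|_2^2$. Summing over the $L$ rounds,
\[
\E\|\mu^L\|_2^2\le10\ell^2\gamma+16\ell K^2\delta\le0.11\,\eps_0^2.
\]
By Markov's inequality, with probability at least $0.89$ every $\mu_h^L$ is at most $\eps_0$. In that case $G_h^L\ge1-(1-\delta)^L-\eps_0\ge1-1/e-\eps_0$.
\end{proof}

Next we pass from the trial blocks to fresh blocks. Let $X=\sum_s\Delta^s$ and $x=x^\hv+x^\lt$, and note that $x=\sum_s\E_s\Delta^s$.

\begin{claim}\label{cl:fresh}
With probability at least $0.9$, we have $\Phi_h(x)\ge G_h^L-\eps_0$ for all $h$.
\end{claim}
\begin{proof}
For $u\in[0,1]$ we have $0\le e^{-u}-(1-u)\le u^2$. Comparing the products term by term gives $e^{-X_\omega}-\rho^L_\omega\le\sum_s(\Delta_\omega^s)^2\le\eta X_\omega$. As $w(X)\le2K$, it follows that
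\[
G_h^L\le\Phi_h(X)+2K\eta.
\]
By concavity,
\[
\Phi_h(X)-\Phi_h(x)\le\sum_{\omega\in\Omega_h}w_\omega e^{-x_\omega}(X_\omega-x_\omega)
\le|w_h(X-x)|+\sum_{\omega\in\Omega_h}w_\omega(1-e^{-x_\omega})|X_\omega-x_\omega|.
\]
The vector $X-x$ is a sum of martingale differences. Their orthogonality and \eqref{eq:small} give
\[
\E\big[w_h(X-x)^2\big]\le L(2K\delta)^2\le4K^2\eta,
\qquad
\E(X_\omega-x_\omega)^2\le\sum_s\E(\Delta^s_\omega)^2\le\eta\,\E x_\omega.
\]
Since $(1-e^{-u})^2\le u$ for $u\ge0$, the Cauchy--Schwarz inequality yields
\[
\E\big[(1-e^{-x_\omega})|X_\omega-x_\omega|\big]\le\sqrt{\E x_\omega}\sqrt{\eta\,\E x_\omega}=\sqrt\eta\,\E x_\omega.
\]
Finally $w(x)\le2K$, so
\[
\E\max\{0,\,G_h^L-\Phi_h(x)\}\le2K\eta+2K\sqrt\eta+2K\sqrt\eta\le6K\sqrt\eta=\frac{\eps_0}{10\ell}.
\]
Markov's inequality and a union bound over the groups finish the proof.
\end{proof}

Both claims hold with probability at least $0.79>3/4$, which proves the lemma. \qed

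\subsection{Proof of Lemma~\ref{lem:partition}}
We begin with a single element.

\begin{claim}\label{cl:one}
Every probability vector $p$ on $[T]$ satisfies $\KL(p\|\mathrm{unif})\ge\theta\sum_t\kl(p_t\|1/T)$.
\end{claim}
\begin{proof}
Let $\psi(u)=u\ln u-u+1$. Then
\[
\KL(p\|\mathrm{unif})=\sum_t\frac{\psi(Tp_t)}T,\qquad
\kl(p_t\|1/T)=\frac{\psi(Tp_t)}T+\frac{T-1}T\,\psi\Big(\frac{T(1-p_t)}{T-1}\Big).
\]
Since $\psi(u)\le(u-1)^2$, the last term is at most $(Tp_t-1)^2/(T(T-1))$. By Taylor's formula,
\[
\psi(u)=(u-1)^2\int_0^1\frac{1-s}{1+s(u-1)}\,ds,
\]
and the integral is nonincreasing in $u$. As $Tp_t\le T$, this gives $(Tp_t-1)^2\le\psi(Tp_t)(T-1)^2/\psi(T)$. Therefore
\[
\kl(p_t\|1/T)\le\Big(1+\frac{T-1}{\psi(T)}\Big)\frac{\psi(Tp_t)}T=\frac{T\ln T}{\psi(T)}\cdot\frac{\psi(Tp_t)}T.
\]
Sum over $t$ and use $\psi(T)/(T\ln T)\ge1-1/\ln T=\theta$.
\end{proof}

Suppose first that there are no seeds. Let the ground set be $[m]$, and let $Z_i\in[T]$ be the block of element $i$. We may assume that $A=\bigcap_tA_t$ has positive probability. Let $\nu$ be the law of $Z$ given $A$. Let $\nu_t$ and $P_t$ be the laws of $R_t$ with and without this conditioning. Then
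\begin{align*}
\ln\frac1{\Pr[A]}
&=\sum_i\E_\nu\KL\big(\nu(Z_i=\cdot\mid Z_{<i})\,\|\,\mathrm{unif}\big)&&\text{(Fact~\ref{fact:support}, chain rule)}\\
&\ge\theta\sum_t\sum_i\E_\nu\kl\big(\nu(i\in R_t\mid Z_{<i})\,\|\,1/T\big)&&\text{(Claim~\ref{cl:one})}\\
&\ge\theta\sum_t\sum_i\E_\nu\kl\big(\nu(i\in R_t\mid R_t\cap[i-1])\,\|\,1/T\big)&&\text{(convexity)}\\
&=\theta\sum_t\KL(\nu_t\|P_t)&&\text{(chain rule)}\\
&\ge\theta\sum_t\ln\frac1{\Pr[A_t]}.&&\text{(Fact~\ref{fact:support})}
\end{align*}
In general, apply this bound conditionally on the seeds. Their independence and the concavity of $u^\theta$ give
\[
\Pr[A]\le\prod_t\E\big[\Pr[A_t\mid\zeta_t]^\theta\big]\le\prod_t\Pr[A_t]^\theta. \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:round}}
Let the seed $\zeta_t$ consist of $s_t$ and an independent uniform order of $F_\lt$, which induces the order of $R_t$. Define
\[
c_t=\frac1T\,b(R_t,y^{s_t})\in[0,1]^\Omega.
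\]
The trial blocks are fixed, so $c_t$ is a function of $(R_t,\zeta_t)$. By Fact~\ref{fact:trunc}, $w(c_t)\le K/T$, and $c_t$ is supported on the set $B_t=B(R_t,y^{s_t},a^*(R_t))$. Each $R_t$ is distributed as a random block, so $\sum_t\E c_t=x^\lt$.

Fix $h\in\cH_+$. For $\omega\in\Omega_h$ let $w'_\omega=w_\omega e^{-x^\hv_\omega}$, and define
\[
f(c)=\sum_{\omega\in\Omega_h}w'_\omega\Big(1-\prod_{t=1}^T(1-c_{t,\omega})\Big).
\]

\begin{claim}\label{cl:value}
$n_hU_h(\pi,\phi)/W_h\ge\Phi_h(x^\hv)+f(c)$.
\end{claim}
\begin{proof}
For the light centers, use the covers selected by \textsc{BlockDP}, whose union is $\bigcup_tB_t$. For each heavy center $i$, independently use the cover $P_i^s$ with $s$ uniform in $[L]$. An item of $\bigcup_tB_t$ is covered with probability $1$. Any other item $\omega$ has $c_{t,\omega}=0$ for all $t$, and is missed with probability
\[
\prod_{i\in F_\hv}\Big(1-\delta\sum_s\mathbf 1[\omega\in P_i^s]\Big)\le e^{-x_\omega^\hv}.
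\]
In both cases, $\omega$ is covered with probability at least $1-e^{-x^\hv_\omega}\prod_t(1-c_{t,\omega})$. The expected covered weight in $\Omega_h$ is thus at least $\Phi_h(x^\hv)+f(c)$. Lemma~\ref{lem:cover}(b) holds for every choice of covers, so it also holds for their average.
\end{proof}

Let $\hat c_1,\dots,\hat c_T$ be \emph{independent} vectors, where $\hat c_t$ is drawn from the law of $c_t$ with probability $\theta=1-1/\ln T$ and is zero otherwise.

\begin{claim}\label{cl:laplace}
$\E\,e^{-\tau f(c)}\le\E\,e^{-\tau f(\hat c)}$ for every $\tau>0$.
\end{claim}
\begin{proof}
Let $\Pi$ be an independent Poisson process on $\Omega_h\times[0,1]^T$, whose intensity on $\{\omega\}\times[0,1]^T$ is $\tau w'_\omega$ times Lebesgue measure. Say that $c_t$ \emph{hits} the point $(\omega,u)$ if $u_t<c_{t,\omega}$. The region hit by at least one $c_t$ has intensity $\tau f(c)$. Given $c$, the probability that no point of $\Pi$ is hit is therefore $e^{-\tau f(c)}$.

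Let $A_t$ be the event that $c_t$ hits no point of $\Pi$. Given $\Pi$, it is determined by $(R_t,\zeta_t)$. By Lemma~\ref{lem:partition} and the inequality $u^\theta\le1-\theta+\theta u$,
\[
\E\,e^{-\tau f(c)}=\E\Pr\Big[\bigcap_tA_t\,\Big|\,\Pi\Big]\le\E\prod_t\big(1-\theta+\theta\Pr[A_t\mid\Pi]\big).
\]
The product is the probability, given $\Pi$, that no $\hat c_t$ hits a point. Its expectation is $\E\,e^{-\tau f(\hat c)}$.
\end{proof}

Replacing $\hat c_t$ by zero lowers $f(\hat c)$ by an amount in $[0,K/T]$. So Fact~\ref{fact:mcd} applies to $f(\hat c)$ with $D=K/T$. By Markov's inequality and Claim~\ref{cl:laplace}, with $\tau=4\eps_0T/K^2$,
\[
\Pr\big[f(c)<\E f(\hat c)-\eps_0\big]\le\exp\Big(-\tau\eps_0+\frac{\tau^2K^2}{8T}\Big)=\exp\Big(-\frac{2\eps_0^2T}{K^2}\Big)\le e^{-10\ell}\le\frac1{10\ell}.
\]
By independence,
\[
\E f(\hat c)=\sum_{\omega\in\Omega_h}w'_\omega\Big(1-\prod_t(1-\theta\,\E c_{t,\omega})\Big)\ge\sum_{\omega\in\Omega_h}w'_\omega\big(1-e^{-\theta x^\lt_\omega}\big).
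\]
Together with Claim~\ref{cl:value}, this shows that with probability at least $1-1/(10\ell)$,
\[
\frac{n_hU_h(\pi,\phi)}{W_h}\ge\Phi_h(x^\hv+\theta x^\lt)-\eps_0\ge\theta\,\Phi_h(x^\hv+x^\lt)-\eps_0.
\]
The last step uses that $\Phi_h$ is monotone and concave with $\Phi_h(0)=0$. Since $T\ge3^{1/\eps_0}$, we have $\theta\ge1-\eps_0$. A union bound over the groups completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Fix a benchmark. The correct branch always outputs a feasible solution whose plan has the label of $\pi^*$, so $\sigma(\pi)=\sigma(\pi^*)$. By Lemmas~\ref{lem:prices} and~\ref{lem:round}, with probability at least $\frac34\cdot\frac9{10}>\frac12$, every $h\in\cH_+$ satisfies
\[
n_hU_h(\pi,\phi)\ge\Big(1-\frac1e-4\eps_0\Big)W_h\ge\Big(1-\frac1e-5\eps_0\Big)n_hU_h(\pi^*,\phi^*).
\]
Here we used $W_h\ge n_hU_h(\pi^*,\phi^*)/(1+\gamma)$ and $\gamma\le\eps_0$. Since $5\eps_0\le\eps$, this is the required bound. For $h\notin\cH_+$ the bound holds because utilities are nonnegative.

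There are at most $N^{2N}$ feasible solutions. After $3N^2$ independent runs, the probability that some benchmark is left unmatched is at most $N^{2N}2^{-3N^2}\le2^{-N}$.

There are $N^{O(\ell T)}$ initial guesses and $|\Lambda|^{L+T}$ label sequences. Each branch makes $L+T$ calls to \textsc{BlockDP}, which runs in polynomial time by Lemma~\ref{lem:cover}(a). Each $\rho^s_\omega$ is a product of at most $L$ rationals of polynomial bit length, so all numbers have polynomial size. The total time is polynomial for fixed $\ell$, $q$ and $\eps$. \qed

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
Each objective is monotone and homogeneous of degree one in $(U_h)_h$, so the best solution on the list has the claimed ratio. The lower bound is Proposition~\ref{prop:hard}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:violation}]
Add four side coordinates for each color $h$. For an option with count vector $z$ and size $|z|=\sum_{h'}z_{h'}$, the first two are $(z_h,|z|)$ if $z_h>(r_h+\alpha_h)|z|$, and zero otherwise. The other two are $(z_h,|z|)$ if $z_h<(r_h-\beta_h)|z|$, and zero otherwise. Leave these coordinates unconstrained in $\Gamma$. The penalty $\mathcal V_h$ is a fixed linear function of their totals, and Theorem~\ref{thm:main} preserves the totals.
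\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Use one color, and let the individuals be the elements of the universe. Each set $S_i$ is a center. It has a closed option with count $0$ and side vector $0$, and for every count in $\{0,\dots,n\}$ an open option with side vector $\sigma_i$. An element's utility at an open center $i$ is its weight if it lies in $S_i$, and $0$ otherwise. Add a dummy center that accepts any count, with side vector $0$ and utility $0$. For a given set $I$ of open centers, the maximum total utility is the weight of $\bigcup_{i\in I}S_i$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{NP-Hardness of Improving the Ratio}
\begin{proposition}\label{prop:hard}
For every fixed $\ell\ge1$ and $\eps>0$, the three objectives of Corollary~\ref{cor:welfare} are NP-hard to approximate within $1-1/e+\eps$. This holds even when all individuals have the same utility function of metric distance, and the only constraint is that at most $k$ centers are open.
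\end{proposition}
\begin{proof}
Feige \cite{Fei} proved that choosing $k$ sets from a given family to cover the most elements is NP-hard to approximate within $1-1/e+\eps$. Make each set a center, and make one individual of each color for each element. An individual is at distance $1$ from the sets containing its element and at distance $3$ from the other sets. All other distances between distinct points are $2$, which gives a metric. The utility at distance $d$ is $(3-d)/2$.

For any choice of open centers, every $U_h$ is at most the fraction of elements covered. Assigning everyone to a nearest open center attains this bound for all $h$ simultaneously. An approximation for any of the three objectives therefore gives the same ratio for maximum coverage.
\end{proof}

The restrictions on $\ell$ and $Q$ are also necessary, since without them even feasibility is NP-hard. If $\ell$ is part of the input, take an instance of Exact Cover by 3-Sets. Give each element its own color, and make each triple a center that is either closed or contains exactly that triple. If side vectors are written in binary, a single equality constraint encodes Subset Sum.

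\section{Necessity of Going Beyond the Relaxation}\label{app:gap}
Under exact constraints, even a point in the convex hull of the feasible solutions may admit no good rounding. We use the language of Corollary~\ref{cor:coverage}, with $g$ elements of unit weight. For each $c\in[g]$, create $g$ copies of the set $\{c\}$ with side vector $(c,c^2,1,0)$, and one empty set with side vector $(g(g-c),\,g(g^2-c^2),\,0,\,1)$. Require the total to equal $(g^2,g^3,g,1)$.

A feasible solution takes one empty set, say that of $c$, and $g$ singletons whose elements have mean $c$ and mean square $c^2$. Their variance is zero, so the solution covers only $c$. The average of the $g$ feasible solutions, however, covers every element fractionally once. The gap is $g$, with only four constraints.

\section{Limitations}
The result identifies an approximation threshold and does not provide a practical method. The exponent of the running time is $(q+1)\,\mathrm{poly}(\ell)\,2^{O(1/\eps)}$, and we report no experiments. The candidate centers must form a finite set, and the utilities must be known and nonnegative.

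A multiplicative guarantee for utility does not imply one for disutility, so Theorem~\ref{thm:main} does not subsume the cost bounds of \cite{ZEM}. Our guarantee also concerns group averages, and the individuals who fill unused seats may receive little. Finally, Claims~\ref{cl:fresh} and~\ref{cl:laplace} use the coverage structure of welfare. We do not know whether Corollary~\ref{cor:coverage} holds in polynomial time for every monotone submodular objective.

\end{document}
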